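# Parameter-Free Zooming for Non-Stationary Lipschitz Bandits and Online Hyperparameter Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Tuning a contextual bandit while it runs leads to a Lipschitz bandit whose reward function changes over time. For $T$ rounds, $c$ changes and zooming dimension $z$, Kang, Hsieh and Lee obtained regret $\tilde O(c^{1/(z+3)}T^{(z+2)/(z+3)})$ when $c$ and $z$ are known. Other methods give sharper rates, but they either need $z$ or give only the worst-case rate of the arm space. We present an algorithm that needs neither quantity. For every partition of time into intervals of lengths $T_i$ and dimensions $z_i$, each having a near-optimal arm, its regret is $\tilde O(\sum_i T_i^{(z_i+1)/(z_i+2)})$. The reward function may change in every round. This follows from an oracle inequality with leading constant $1+o(1)$, whose complexity term we show to be optimal up to logarithmic factors for every profile of covering numbers. We also show that a simple safeguard reduces the regret bound for tuning $p$ hyperparameters from $\tilde O(T^{(p+2)/(p+3)})$ to $\tilde O(\sqrt T)$.

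## 1 Introduction

Contextual bandit algorithms such as LinUCB and LinTS depend on hyperparameters, and the values suggested by theory are often too conservative. Kang et al. (2024) proposed to learn these values online. Their Continuous Dynamic Tuning (CDT) framework treats each configuration as an arm of a Lipschitz bandit. This bandit is non-stationary, because the best configuration moves as the underlying algorithm learns.

Two unknown quantities govern such a problem: how often the good arms move, and how many arms are nearly optimal. The second is measured by the zooming dimension. CDT restarts a zooming algorithm on a fixed schedule and may lose a whole period at each change. Its authors left the lower bound open.

Random re-exploration avoids fixed restarts, but existing schedules are calibrated to a regret rate chosen in advance. That rate depends on the zooming dimension, which is unknown and may itself change. Our algorithm, Zooming with Probes, measures the cost of its own discretization and calibrates re-exploration to that measurement. Our contributions are as follows.

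1) We prove an oracle inequality for arbitrary sequences of Lipschitz functions (Theorem 4.1). To our knowledge, it is the first guarantee that adapts to both unknown non-stationarity and unknown zooming dimension.

2) We prove a matching lower bound for every profile of covering numbers (Theorem 4.3). This answers the lower-bound question of Kang et al. for every zooming dimension.

3) We improve their regret bound for hyperparameter tuning to $\tilde O(\sqrt T)$, for any number of hyperparameters (Theorem 4.4).

**Notations:** We write $[T]=\{1,\dots,T\}$ and $\|x\|_V=\sqrt{x^\top Vx}$. An interval is a set of consecutive rounds. A set is $s$-separated if its pairwise distances exceed $s$. The notation $\tilde O$ hides constants and powers of $\ln T$, both of which may depend on the dimension $p$.

## 2 Related Work

For stationary Lipschitz bandits, adaptive discretization gives regret $\tilde O(T^{(z+1)/(z+2)})$ without knowledge of $z$ (Kleinberg et al., 2019; Bubeck et al., 2011). Podimata and Slivkins (2021) extended zooming to adversarial rewards, with the best fixed arm as benchmark.

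Three results on non-stationary bandits are closest to ours. The reduction of Wei and Luo (2021) turns a suitable optimistic algorithm with a *known* regret bound of order $t^\gamma$ into one with regret $\tilde O(S^{1-\gamma}T^\gamma)$ over $S$ stationary phases. We therefore do not claim the exponent $(z+1)/(z+2)$ as new when $z$ and its multiplier are known. Nguyen et al. (2025), building on Suk and Kpotufe (2022), obtained $\tilde O(\sum_iT_i^{2/3})$ on $[0,1]$ with no prior knowledge, where $T_i$ are the lengths of the significant phases. Akhtar et al. (2026) applied this bound to smooth drift. It is minimax optimal, but it does not improve with the zooming dimension. Zhang (2026) obtained switching regret $\tilde O(\sqrt{SKT})$ for $K$ arms and unknown $S$ against an oblivious adversary. Applied to a grid, this also gives only a worst-case rate.

| Method | Regret, up to logarithms | Must know | A phase must have |
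|---|---|---|---|
| Kang et al. | $S^{\frac1{z+3}}T^{\frac{z+2}{z+3}}$ | $S$, $z$ | constant mean rewards |
| Wei and Luo, with a zooming base | $S^{\frac1{z+2}}T^{\frac{z+1}{z+2}}$ | $z$ and its multiplier | constant mean rewards |
| Nguyen et al., on $[0,1]$ | $\sum_iT_i^{2/3}$ | neither | a near-optimal arm |
| This paper | $\sum_iT_i^{\frac{z_i+1}{z_i+2}}$ | neither | a near-optimal arm |

Our design borrows several ideas. From Zhang (2026) we take the architecture of a main learner challenged by randomized learners on dyadic intervals, which use separate rounds and may defer to it. Random replays go back to Auer et al. (2019), and restarting once every arm is certified to be bad is due to Suk and Kpotufe (2022). Each of our learners combines fixed share (Herbster and Warmuth, 1998), implicit exploration (Neu, 2015), and a splitting rule based on sampling probabilities, as in Podimata and Slivkins (2021). Part of the analysis is a self-bounding argument in the style of Zimmert and Seldin (2021). The new ingredients are an observable *width* that replaces the unknown covering numbers, and the rules that use it to cut off replays and set the learning rate.

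For hyperparameter tuning, Ding et al. (2022) treated finite candidate sets, and Pacchiano et al. (2020) obtained $\sqrt T$ rates for a grid of confidence parameters by regret balancing. Our safeguard adapts the observation that optimism with constant probability is enough (Abeille and Lazaric, 2017; Vaswani et al., 2020).

## 3 Preliminaries

**Lipschitz bandits.** Let $(A,\mathrm{Dist})$ be a compact metric space of diameter 1. We assume that, for some $p\ge1$, every ball is covered by $2^p$ balls of half the radius. The main example is $[0,1]^p$ with the maximum norm. Repeated halving shows that

$$\text{an $s$-separated subset of a ball of radius $R\ge s$ has at most $(4R/s)^p$ points.}\tag{1}$$

The functions $f_1,\dots,f_T:A\to[0,1]$ are 1-Lipschitz and fixed in advance, and $T\ge16$. In round $t$ the agent pulls $v_t$ and observes $f_t(v_t)$ plus conditionally centered noise that is sub-Gaussian with known parameter $\tau_0^2$. With $\Delta_t(v)=\max f_t-f_t(v)$, the dynamic regret is

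$$R_L(T)=\mathbb E\sum_{t=1}^T\Delta_t(v_t).$$

Let $c(T)$ count the rounds with $f_{t+1}\ne f_t$.

Let $N_t(r)$ be the least number of balls of radius $r$ covering $\{v:\Delta_t(v)\le r\}$. Define $N_g(r)$ in the same way for any function $g$. Fix a multiplier $c_0\ge1$. We say that $f_t$ has *dimension at most $z$* if $N_t(r)\le c_0r^{-z}$ for all $r\le1$. Kang et al. cover the shells $\{r/2<\Delta_t\le r\}$ instead, and assume a unique maximizer. On the cube the two definitions then agree up to the multiplier (Lemma A.1).

The complexity of an interval $I$ is

$$Z(I)=\sup_{r>0}\ \min\Big\{r|I|,\ \Big(\sum_{t\in I}N_t(r)\Big)^{1/2}\Big\}.$$

It is monotone in $I$ and at least $\sqrt{|I|}$. We write $Z_g(n)$ for its value on $n$ rounds with $f_t=g$. If every $f_t$ with $t\in I$ has dimension at most $z$, then $\min\{x,y\}\le x^{z/(z+2)}y^{2/(z+2)}$ gives

$$Z(I)\le c_0^{1/(z+2)}|I|^{(z+1)/(z+2)}.\tag{2}$$

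**Contextual bandits.** In round $t$ the agent chooses $x_t$ from a compact subset $\mathcal X_t$ of the unit ball of $\mathbb R^d$. The mean reward is $\mu(x_t^\top\theta^*)\in[0,1]$, where $\mu$ is nondecreasing and $k_\mu$-Lipschitz. Let $x_{t,*}$ maximize $x^\top\theta^*$ over $\mathcal X_t$. The regret is

$$R(T)=\mathbb E\sum_{t=1}^T\big[\mu(x_{t,*}^\top\theta^*)-\mu(x_t^\top\theta^*)\big].$$

There are $p$ hyperparameters. The first is the exploration rate $\alpha_1\ge0$, whose search interval has right endpoint $\bar\alpha$. The others, together with the history, determine an estimate $\hat\theta_t$ and a matrix $V_t=\lambda_tI_d+\sum_{s<t}x_sx_s^\top$, where $\lambda_t\ge\lambda_0$ for some $\lambda_0\in(0,1]$. The algorithm pulls

$$x_t\in\arg\max_{x\in\mathcal X_t}\ x^\top\hat\theta_t+\alpha_1s_t(x).\tag{3}$$

For UCB, $s_t(x)=\|x\|_{V_t^{-1}}$. For Thompson sampling (TS), $s_t(x)=x^\top V_t^{-1/2}\xi_t$ with a fresh $\xi_t\sim N(0,I_d)$.

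Like Kang et al., we assume that the search interval reaches the theoretical exploration rate. Precisely,

$$\Pr\big(\|\hat\theta_t-\theta^*\|_{V_t}\le\bar\alpha\ \text{ for all }t\le T\big)\ge1-1/T.\tag{4}$$

For example, take a linear model with $\sigma^2$-sub-Gaussian noise and ridge parameter $\lambda$. Then (4) holds for any rule of choosing arms once $\bar\alpha\ge\sigma\sqrt{d\ln(1+T/\lambda)+2\ln T}+\sqrt\lambda\|\theta^*\|$ (Abbasi-Yadkori et al., 2011, Theorem 2).

## 4 Main Results

We first treat the Lipschitz bandit and then return to hyperparameter tuning.

### 4.1 Zooming with Probes

We describe the algorithm for rewards $y_t\in\{0,1\}$. Other rewards are first rescaled and randomly rounded, as in Appendix B.1.

Let $H=\lceil\log_2T\rceil+2$. For $0\le h\le H$, fix a maximal $2^{-h}$-separated set $X_h\subseteq A$, and link each point of $X_{h+1}$ to a nearest point of $X_h$. This gives a tree with leaf set $X=X_H$. By (1), each node has at most $D=8^p$ children. We identify a node of level $h$ with the *cell* $B$ of leaves below it. These leaves lie within $2^{1-h}$ of the node, so $B$ has diameter at most $r_B=r_h:=2^{2-h}$. Set

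$$M=H^2,\qquad L=\lceil\ln(9MT^4|X|)\rceil,\qquad Q=4L(M+5D).$$

A *learner* has a budget $a\in[16,T]$, which acts as an inverse learning rate. It keeps a distribution $q$, initially uniform, on $X$ or on $X\cup\{\star\}$. The symbol $\star$ means "follow the main learner". A sleeping learner leaves $q$ unchanged.

> **Algorithm 1: one round of an awake learner with budget $a$**
>
> 1. Starting from the root, replace any cell with $r_Bq(B)>1/a$ by its children, until no such cell remains. Call the resulting partition $\Pi$. If $\star$ is present, add the cell $\{\star\}$ with $r_{\{\star\}}=0$.
> 2. Report the **width** $w=2/a+\sum_B\min\{1/a,\ r_Bq(B)\}$, where the sum runs over all nodes of the tree.
> 3. If selected, draw $x\sim q$. Pull $x$ if $x\in X$. If $x=\star$, pull an arm drawn from the main learner's distribution.
> 4. For $u\in B\in\Pi$, set $r(u)=r_B$ and
> $$\hat\ell(u)=\frac{M(1-y_t)\,\mathbf 1\{\text{selected and }x\in B\}}{q(B)+1/a}.$$
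> 5. Let $q'(u)\propto q(u)\exp\big(-(\hat\ell(u)-r(u))/(Ma)\big)$. Replace $q$ by $(1-1/T)q'+(1/T)\,\mathrm{Uniform}$.

Step 1 never splits a leaf, because $r_H\le1/T\le1/a$. The partition is rebuilt in every round, so it becomes coarse again in regions that lose mass.

> **Algorithm 2: Zooming with Probes**
>
> Set $b=16$ and run *episodes* until round $T$.
>
> At the start of an episode, create a **main learner** on $X$ with budget $b$. It has number 0 and is always awake. For each pair $(n,a)$ of powers of two with $1\le n\le T$ and $16\le a\le b$, create a **probe** on $X\cup\{\star\}$ with budget $a$. Its *blocks* are the consecutive intervals of length $n$, counted from the start of the episode. Give the probes distinct numbers in $\{1,\dots,M-1\}$.
>
> In each round $t$:
>
> 1. Each probe whose block begins at $t$ wakes independently with probability $a/b$.
> 2. Draw $i_t$ uniformly from $\{0,\dots,M-1\}$. If learner $i_t$ exists and is awake, select it. Otherwise select nobody and pull an arm drawn from the main learner's distribution. All awake learners run Algorithm 1.
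> 3. Suppose probe $j$ has just completed a block $J$ and was awake in every round of $J$. It **scores** if
> $$\hat G^j(J):=M\sum_{s\in J}y_s\big(\mathbf 1\{i_s=j\}-\mathbf 1\{i_s=0\}\big)\ge2Qa.$$
> 4. A probe goes to sleep if its block ends, or if its widths in this block sum to more than $a$.
> 5. **Alarm:** if some probe has scored $3L$ times in this episode, end the episode and set $b=16$.
> 6. **Exhaustion:** otherwise, if the widths of some learner in this episode sum to at least $3Lb$, end the episode and double $b$.

Every width is at most 9. So $b$ doubles only when $3Lb\le9T$, and it never exceeds $T$.

The two stopping rules certify different facts. An alarm shows that every fixed arm has lost much more than $b$ in the episode. Exhaustion shows that the complexity of the episode justifies a budget of $b$. In each case the certificate pays for the regret incurred.

**Theorem 4.1.** *There is a constant $C$, depending only on $p$ and $\tau_0$, with the following property. For every partition $\mathcal P$ of $[T]$ into intervals and all arms $(u_I)_{I\in\mathcal P}$, Algorithm 2 satisfies*

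$$R_L(T)\le\Big(1+\frac1{\ln T}\Big)\sum_{I\in\mathcal P}\sum_{t\in I}\Delta_t(u_I)+C(\ln T)^{5p+9}\sum_{I\in\mathcal P}Z(I).$$

The proof is in Appendix B. It applies unchanged to a run of any fixed length at most $T$. The partition is not an input, so it can be chosen to suit the environment.

**Corollary 4.2.** *(i) Let $I_1,\dots,I_S$ be intervals partitioning $[T]$, with lengths $T_i$. Suppose that the functions in $I_i$ have dimension at most $z_i$, and that some arm has total gap $\tilde O(T_i^{(z_i+1)/(z_i+2)})$ on $I_i$. Then*

$$R_L(T)=\tilde O\Big(\sum_{i=1}^ST_i^{(z_i+1)/(z_i+2)}\Big).$$

*(ii) If all $f_t$ have dimension at most $z$, then*

$$R_L(T)=\tilde O\big((c(T)+1)^{1/(z+2)}\,T^{(z+1)/(z+2)}\big).$$

*Here $c(T)$ may be replaced by the number of switches of any sequence of maximizers $v_t^*$.*

*(iii) In the setting of (ii), let $P$ be the smaller of $\sum_t\|f_{t+1}-f_t\|_\infty$ and $\sum_t\mathrm{Dist}(v_t^*,v_{t+1}^*)$. Then*

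$$R_L(T)=\tilde O\big(T^{(z+1)/(z+2)}+P^{1/(z+3)}T^{(z+2)/(z+3)}\big).$$

Part (ii) improves Theorem 4.1 of Kang et al. and removes its need to know $c(T)$ and $z$. Part (i) with $z_i=1$ recovers the bound of Nguyen et al. up to logarithms, since each significant phase has an arm with total gap $\tilde O(T_i^{2/3})$.

The gain over the results in Section 2 can be polynomial. On $[0,1]$, let $f_t(v)=h_t-|v-v_t^*|/2$, where $h_t$ alternates between $1/2$ and $1$. Let $v_t^*$ make $S$ evenly spaced jumps of constant size. Bounds based on the number of changes or on total variation are linear in $T$. The bound of Nguyen et al., and that of Zhang on the best grid, are of order $S^{1/3}T^{2/3}$. Ours is $\tilde O(\sqrt{ST})$.

The next result shows that $Z$ is the correct complexity, whether or not the covering numbers follow a power law.

**Theorem 4.3.** *Let $I_1,\dots,I_S$ be intervals partitioning $[T]$, and let $g_1,\dots,g_S:A\to[0,1]$ be 1-Lipschitz. For every algorithm there is a Bernoulli environment with*

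$$R_L(T)\ge\frac1{800}\sum_{i=1}^SZ_{g_i}(|I_i|)$$

*such that, within each $I_i$, the function $f_t$ changes at most twice and satisfies $N_t(r)\le16^pN_{g_i}(8r)$ for all $r>0$.*

The proof is in Appendix C. Every environment of this kind has $Z(I_i)\le4^pZ_{g_i}(|I_i|)$, so Theorem 4.1 matches the lower bound up to logarithms.

For $z\in[0,p]$, choose a compact set $\mathcal C\subseteq[0,1]^p$ with covering numbers $\Theta(r^{-z})$: a point, a product of Cantor sets, or the cube. Take $g_i=1-\mathrm{Dist}(\cdot,\mathcal C)$ on $\lfloor(c+1)/3\rfloor$ nearly equal intervals. For $2\le c<T$ and a large enough constant $c_0$, it follows that the minimax regret with at most $c$ changes and dimension at most $z$ is

$$\tilde\Theta\big(c^{1/(z+2)}T^{(z+1)/(z+2)}\big).$$

### 4.2 Safeguarded Hyperparameter Optimization for Contextual Bandits

We keep the two layers of CDT and replace its warm-up period by a safeguard.

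> **Algorithm 3: safeguarded tuning with parameter $\gamma\in(0,1)$**
>
> In each round:
>
> 1. The tuner proposes $(\alpha_1,\dots,\alpha_p)$.
> 2. Independently, with probability $\gamma$, override $\alpha_1$ by $\bar\alpha$.
> 3. Pull the arm (3) and update the contextual bandit. Pass the reward to the tuner if there was no override.

**Theorem 4.4.** *Assume (4). Let $\nu=1$ for UCB and $\nu=d$ for TS. For every tuner, Algorithm 3 satisfies*

$$R(T)\le9k_\mu\bar\alpha\sqrt{\frac{2\nu dT\ln(1+T)}{\gamma\lambda_0}}+1.$$

The proof is in Appendix D. For constant $\gamma$ and $\bar\alpha$ of the theoretical order, the bound is $\tilde O(\sqrt T)$. Theorem 4.2 of Kang et al. gives $\tilde O(T^{(p+2)/(p+3)})$. We do not need i.i.d. contexts, or any Lipschitz or switching assumption on the effect of the hyperparameters.

Suppose that, given the override coins, the rewards passed to the tuner do follow the Lipschitz model of Section 3. With Algorithm 2 as the tuner, Theorem 4.1 then also bounds the loss on those rounds against the best configuration of each round.

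## 5 Conclusion

A single algorithm attains the optimal regret for switching Lipschitz bandits, up to logarithms, without knowing the changes or the zooming dimensions. The guarantee extends to rewards that change in every round. With a safeguard, continuous hyperparameter tuning preserves the $\sqrt T$ regret of the contextual bandit.

**Limitations and future work:** Our results are theoretical, and we report no experiments. The logarithmic factor in Theorem 4.1 is much larger than that of Nguyen et al., and a direct implementation stores $O(T^p)$ weights per learner. Outside the setting of Lemma A.1, our dimension can exceed the one defined by shells. Theorem 4.1 also requires reward functions fixed in advance, so it does not cover the history-dependent offset in the tuning model of Kang et al. Theorem 4.4 has no such restriction.

## Appendix A. The Zooming Dimension and Corollary 4.2

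**Lemma A.1.** *Let $A=[0,1]^p$, and suppose that the maximizers of $f_t$ form a Lebesgue null set. If each shell $\{r/2<\Delta_t\le r\}$ with $r\le1$ is covered by $cr^{-z}$ balls of radius $r$, then $N_t(r)\le c_0r^{-z}$ for $r\le1$. Here $c_0$ depends only on $c,z,p$.*

*Proof.* The claim is immediate if $z\ge p$ or $r>1/2$. Otherwise, summing over shells bounds the volume of $\{\Delta_t\le2r\}$ by

$$\sum_{i\ge0}c\,2^p(2^{1-i}r)^{p-z}=O(r^{p-z}).$$

A maximal $r$-separated subset of $\{\Delta_t\le r\}$ has at least $N_t(r)$ points. The balls of radius $r/2$ around these points are disjoint and lie in $\{\Delta_t\le2r\}$. Each has volume at least $(r/2)^p$. Comparing volumes gives the claim. ∎

The converse holds because each shell lies in $\{\Delta_t\le r\}$.

*Proof of Corollary 4.2.* Part (i) follows from Theorem 4.1 and (2). For (ii), cut at the switches and use concavity.

For (iii), the case $P=0$ follows from (ii). Otherwise let $\varepsilon=(P/T)^{1/(z+3)}$. Group the rounds by the integer part of $P_t/\varepsilon$, where $P_t$ is the partial sum of $P$ before round $t$. This gives at most $1+P/\varepsilon$ intervals. On each, the maximizer of the first round has gap at most $2\varepsilon$ throughout. The regret is therefore

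$$\tilde O\big(\varepsilon T+(1+P/\varepsilon)^{1/(z+2)}T^{(z+1)/(z+2)}\big),$$

which is the stated bound. ∎

## Appendix B. Proof of Theorem 4.1

### B.1 Reduction to Binary Rewards

Let $\beta=2\tau_0\sqrt{\ln T}$ and $s=1+2\beta$. Given a reward $y$, clip $(y+\beta)/s$ to $[0,1]$ and pass the algorithm a Bernoulli variable with that mean. Clipping changes the conditional mean by at most

$$\frac1s\int_\beta^\infty2e^{-x^2/(2\tau_0^2)}\,dx\le T^{-2}.$$

The interaction is therefore within total variation distance $1/T$ of a Bernoulli bandit with means $(f_t+\beta)/s$. This changes the regret by at most 1.

The new problem has gaps $\Delta_t/s$ and covering numbers at most $(2s)^pN_t(sr)$. Its complexity is thus at most $(2s)^{p/2}Z(I)$. Since $s(2s)^{p/2}=O((\ln T)^{p+1})$, it suffices to prove the theorem for Bernoulli rewards with exponent $4p+8$.

From now on, $y_t=\mathbf 1\{U_t\le f_t(v_t)\}$ with independent uniform variables $U_t$. We also move each $u_I$ to a nearest point of $X$. This increases the comparator's total gap by at most $2^{-H}T\le1$. Additive constants are absorbed because $Z(I)\ge1$.

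### B.2 Useful Lemmas

Fix $\mathcal P$ and $(u_I)$, and let $\delta_t=\Delta_t(u_I)$ for $t\in I$.

Let $q_t^j$ and $w_t^j$ be the distribution and width of learner $j$. Its expected gap is $m_t^j=\langle q_t^j,\Delta_t\rangle$, with the convention $\Delta_t(\star)=m_t^0$. Set $m_t^j=w_t^j=0$ while $j$ sleeps. Sums over an interval are written $\delta(J)$, $m^j(J)$ and $w^j(J)$.

The following quantities appear only in the analysis:

$$K=80MLQ,\qquad\kappa=3KHL,\qquad\Lambda=(48\kappa)^p,$$

$$Y(J)=(H+2)\sqrt\Lambda\,Z(J),\qquad\Gamma(J)=\sum_{I\in\mathcal P}Y(I\cap J)+\frac{\delta(J)}\kappa,$$

with $Y(\emptyset)=0$. The function $\Gamma$ is monotone and is at least 8 on nonempty intervals.

Call a cell of level $h$ *near* at time $t$ if it contains a point with gap at most $2\kappa r_h$. Let $n_{t,h}$ count these cells, and put

$$\phi_t(a)=\frac2a+\sum_{h=0}^H\min\Big\{\frac{n_{t,h}}a,\ r_h\Big\},\qquad\Phi_J(a)=\sum_{t\in J}\phi_t(a).$$

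Note that $a\phi_t(a)$ is nondecreasing in $a$.

**Lemma B.1 (width).**

*(a) A learner $j$ with budget $a$ has $w_t^j\le\phi_t(a)+m_t^j/\kappa$.*

*(b) If $a\ge\Gamma(J)$, then $\Phi_J(a)+\delta(J)/\kappa\le\Gamma(J)$.*

*Proof.* (a) The near cells of level $h$ contribute at most $\min\{n_{t,h}/a,r_h\}$ to the width. The remaining cells contribute at most

$$\sum_{x\in X}q_t^j(x)\sum_{h:\,2\kappa r_h<\Delta_t(x)}r_h\le\sum_{x\in X}q_t^j(x)\frac{\Delta_t(x)}\kappa\le\frac{m_t^j}\kappa.$$

(b) The nodes of the near cells of level $h$ are $(r_h/4)$-separated. They lie in a union of $N_t(2\kappa r_h)$ balls of radius $3\kappa r_h$. By (1), $n_{t,h}\le\Lambda N_t(2\kappa r_h)$.

Let $J'=I\cap J$ be nonempty, and write $Z=Z(J')$. For each $h$, the definition of $Z$ gives either $r_h|J'|\le Z$ or $\sum_{t\in J'}N_t(2\kappa r_h)\le Z^2$. Also $2|J'|\le\Lambda Z^2$. Hence

$$\Phi_{J'}(a)\le(H+2)\max\{Z,\ \Lambda Z^2/a\}\le Y(J'),$$

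because $a\ge\sqrt\Lambda Z$. Sum over $I$. ∎

We use one concentration inequality. Let $\psi_t\in[-1,1]$ be a finite adapted sequence, and let $\mathbb E_t$ denote conditional expectation just before $\psi_t$ is drawn. With probability at least $1-e^{-L}$,

$$\sum_t\psi_t\le\sum_t\big(\mathbb E_t\psi_t+\mathbb E_t\psi_t^2\big)+L.\tag{5}$$

Indeed, $e^x\le1+x+x^2$ for $x\le1$. So $\exp\sum_t(\psi_t-\mathbb E_t\psi_t-\mathbb E_t\psi_t^2)$ is a supermartingale, and Markov's inequality applies.

Fix an episode with budget $b$ and condition on the history before it. Imagine that it continues to round $T$, ignoring both stopping rules. The actual episode is a prefix of this run.

In this run, the main learner's trajectory depends only on the labels $i_t$, its own draws and the variables $U_t$. **It is therefore independent of the wake-up coins.**

For a probe with budget $a$, let $\omega_J$ be the wake-up indicator of block $J$. We call the block

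- *heavy* if $m^0(J)\ge Qa$;
- *visible* if it lies in one interval of $\mathcal P$, and $2\Gamma(J)\le a$, and $m^0(J)-\delta(J)\ge4Qa$.

Both properties are determined by the main learner's trajectory.

**Lemma B.2 (clean episodes).** *With probability at least $1-T^{-2}$, the following hold for every learner $j$, where $a$ denotes its budget.*

*(a) For every interval $J$ and every $u$ in the learner's domain,*

$$\sum_{t\in J:\ j\text{ awake}}\big(m_t^j-\Delta_t(u)\big)\le4MLa+5D\,w^j(J).$$

*(b) If $j$ is a probe that is awake throughout a block $J$, then*

$$\big|\hat G^j(J)-m^0(J)+m^j(J)\big|\le Qa.$$

*(c) If $j$ is a probe, then over every initial sequence of its complete blocks,*

$$\sum_{J\text{ heavy}}\omega_J\le\frac{2a}b\,\#\{J\text{ heavy}\}+L,\tag{6}$$

$$\frac ab\,\#\{J\text{ visible}\}\le2\sum_{J\text{ visible}}\omega_J+4L,\tag{7}$$

$$\sum_J\omega_J\min\{2a,\Phi_J(a)\}\le\frac{2a}b\sum_J\Phi_J(a)+2aL.\tag{8}$$

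*Proof.* (a) We drop the index $j$. All sums run over the awake rounds of $J$; when applying (5), we set $\psi_t=0$ in the other rounds. Put

$$\eta=\frac1{Ma},\qquad\ell_t(u)=1-\max f_t+\Delta_t(u),\qquad\tilde\ell_t=M(1-y_t)\mathbf 1\{i_t=j\}.$$

The estimate $\hat\ell_t$ is nonzero on at most one cell. Let $\sigma_t\in[0,M]$ be its value there divided by $a$. Direct calculation gives

$$\langle q_t,\hat\ell_t\rangle=\tilde\ell_t-\sigma_t,\qquad\eta\langle q_t,\hat\ell_t^2\rangle\le\sigma_t,\qquad\mathbb E_t\sigma_t\le|\Pi_t|/a.$$

Let $r_t(\cdot)$ be the function in step 4 of Algorithm 1, and put $z_t=\hat\ell_t-r_t$. Then $\eta r_t\le1$ and $z_t^2\le\hat\ell_t^2+r_t^2$. Using $e^{-x}\le1-x+x^2$ for $x\ge-1$, the update gives

$$\ln\frac{q_{t+1}(u)}{q_t(u)}\ge\ln\Big(1-\frac1T\Big)+\eta\big(\langle q_t,z_t\rangle-z_t(u)\big)-\eta^2\langle q_t,z_t^2\rangle.$$

We always have $q_t(u)\ge1/(T(|X|+1))$, and $L\ge\ln(T(|X|+1))+2$. Telescoping yields

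$$\sum\big(\tilde\ell_t-z_t(u)\big)\le MLa+2\sum\sigma_t+2\sum\langle q_t,r_t\rangle.\tag{9}$$

Let $B\in\Pi_t$ contain $u$, and let $\bar\ell$ be the $q_t$-average of $\ell_t$ on $B$. By Lipschitz continuity, $\bar\ell\le\ell_t(u)+r_t(u)$. The variable $\psi_t=\eta\hat\ell_t(u)$ takes the values 0 and $\vartheta=1/(1+aq_t(B))$, and its conditional mean is $\eta\bar\ell(1-\vartheta)$. Thus

$$\mathbb E_t\psi_t+\mathbb E_t\psi_t^2=\eta\bar\ell(1-\vartheta^2)\le\eta\big(\ell_t(u)+r_t(u)\big).$$

Also $\mathbb E_t\tilde\ell_t=\langle q_t,\ell_t\rangle$ and $\mathbb E_t(\eta\tilde\ell_t)^2\le\eta/a$. Applying (5) to $\eta\hat\ell_t(u)$, to $-\eta\tilde\ell_t$ and to $\sigma_t/M$ gives

$$\begin{aligned}
\sum z_t(u)&\le\sum\ell_t(u)+MLa,\\
\sum\langle q_t,\ell_t\rangle&\le\sum\big(\tilde\ell_t+1/a\big)+MLa,\\
\sum\sigma_t&\le2\sum|\Pi_t|/a+ML.
\end{aligned}$$

Combining these with (9), we obtain

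$$\sum\big(m_t-\Delta_t(u)\big)\le4MLa+5\sum\big(|\Pi_t|/a+\langle q_t,r_t\rangle\big).$$

If $k$ cells are split in round $t$, then $|\Pi_t|\le2+Dk$. Each split cell contributes $1/a$ to $w_t$, and each tree cell in $\Pi_t$ contributes $r_Bq_t(B)$. Hence $|\Pi_t|/a+\langle q_t,r_t\rangle\le Dw_t$, which proves (a).

(b) Apply (5) on the awake rounds to $\pm y_t(\mathbf 1\{i_t=j\}-\mathbf 1\{i_t=0\})/a$. The conditional mean is $\pm(m_t^0-m_t^j)/(Ma)$, and the second moment is at most $2/(Ma^2)$. So the deviation is at most $2|J|/a+MLa$.

The sleeping rule ensures, for every block, that

$$w^j(J)\le a+9\le2a.\tag{10}$$

If $j$ is awake throughout $J$, then $2|J|/a\le w^j(J)$. The deviation is therefore at most $(2+ML)a\le Qa$.

(c) Condition on the main learner's trajectory. The $\omega_J$ remain independent Bernoulli variables with mean $a/b$. Apply (5) to

$$\omega_J\mathbf 1\{J\text{ heavy}\},\qquad-\tfrac12\omega_J\mathbf 1\{J\text{ visible}\},\qquad\omega_J\min\{1,\Phi_J(a)/(2a)\}.$$

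In total we used (5) at most $M\big(T^2(|X|+3)+5T\big)\le9MT^2|X|$ times. A union bound completes the proof. ∎

### B.3 Regret Within an Episode

Call an episode *clean* if the conclusions of Lemma B.2 hold within it. The conditional expected gap of the arm actually pulled is

$$\rho_t=m_t^0+\frac1M\sum_{j\text{ awake}}(m_t^j-m_t^0).$$

**Lemma B.3.** *A clean episode $E$ with budget $b$ has the following properties.*

*(a) If $E$ lies in one interval of $\mathcal P$, then $\rho(E)\le\delta(E)+2Qb$. If it also ends with an alarm, then $\delta(E)\ge(L-1)Qb$.*

*(b) In all cases, $\rho(E)\le\delta(E)+K\Gamma(E)+2Kb$.*

*(c) If $E$ ends by exhaustion, then $b\le\Gamma(E)$.*

*Proof.* Every learner has $w^j(E)\le3Lb+9\le4Lb$. So the right side of Lemma B.2(a) is at most $Qb$ whenever $J\subseteq E$. Taking $u=u_I$ for the main learner gives

$$m^0(J)\le\delta(J)+Qb\quad\text{for every interval }J\subseteq I\cap E.\tag{11}$$

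Taking $u=\star$ for the probes gives

$$m^j(E)\le m^0(E)+Qb,\qquad\rho(E)\le m^0(E)+Qb.\tag{12}$$

(a) The first claim follows from (11) and (12). By Lemma B.2(b), a probe can score only on a heavy block. If it scores $3L$ times, then (6) shows that $E$ contains at least $Lb/a$ of its heavy blocks. Thus $m^0(E)\ge LQb$, and (11) gives the second claim.

(b) We first show that a probe scores whenever it wakes on a visible block $J\subseteq E$. Lemma B.2(a) and (10) give $m^j(J)\le\delta(J)+Qa$. By Lemma B.1,

$$w^j(J)\le\Phi_J(a)+\frac{\delta(J)}\kappa+\frac{Qa}\kappa\le\Gamma(J)+\frac a2\le a.$$

So the probe stays awake throughout $J$. Lemma B.2(b) then gives

$$\hat G^j(J)\ge m^0(J)-\delta(J)-2Qa\ge2Qa,$$

and the probe scores. Each probe scores at most $3L$ times in $E$. By (7), it has at most $10Lb/a$ visible blocks in $E$.

Now split each $I\cap E$ into dyadic blocks aligned with the start of $E$, with at most two of each length. This uses at most $2H$ blocks for each $I$. Write $G(J)=m^0(J)-\delta(J)$.

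The blocks with $G(J)\le16Q\Gamma(J)$ contribute at most $32HQ\,\Gamma(E)$ to $G(E)$.

For any other block, let $a$ be the power of two with $4Qa\le G(J)<8Qa$. Then $a>2\Gamma(J)\ge16$, and $a\le b$ by (11). So the probe $(|J|,a)$ exists and $J$ is visible for it. The blocks assigned to one probe contribute at most $(10Lb/a)(8Qa)=80LQb$. There are fewer than $M$ probes, so

$$m^0(E)\le\delta(E)+K\big(\Gamma(E)+b\big).\tag{13}$$

Together with (12), this proves (b).

(c) Suppose that $b>\Gamma(E)$. By (12) and (13), every learner has $m^j(E)\le\delta(E)+3Kb$. Hence

$$m^j(E)/\kappa\le\delta(E)/\kappa+b.$$

Lemma B.1(b) gives $\Phi_E(b)+\delta(E)/\kappa<b$. By Lemma B.1(a), the main learner therefore has $w^0(E)<2b$.

For a probe and a block $J\subseteq E$, Lemma B.1(a) and (10) give

$$w^j(J)\le\omega_J\min\{2a,\Phi_J(a)\}+m^j(J)/\kappa.$$

A final incomplete block contributes at most $2a\le2b$. Using (8) and $(a/b)\Phi_E(a)\le\Phi_E(b)$, we get

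$$w^j(E)\le2\Phi_E(b)+2Lb+\frac{\delta(E)}\kappa+3b<(2L+5)b<3Lb.$$

No learner reaches the threshold, so $E$ does not end by exhaustion. ∎

### B.4 Summing Over Episodes

There are at most $T$ episodes, so all are clean with probability at least $1-1/T$. The complement contributes at most 1 to $R_L(T)=\mathbb E\sum_t\rho_t$. Assume now that all episodes are clean.

Cut $[T]$ after each alarm, and call the pieces *epochs*. An epoch $F$ consists of episodes $E_1,\dots,E_k$ with budgets $b_i=16\cdot2^{i-1}$, where $k\le H$. All but the last end by exhaustion, and $\sum_ib_i\le2b_k$.

**Case 1: $F$ contains the last round of no interval of $\mathcal P$.** Then $F$ lies in one interval. It does not contain round $T$, so it ends with an alarm. Lemma B.3(a) gives

$$\rho(F)\le\delta(F)+4Qb_k\le\Big(1+\frac4{L-1}\Big)\delta(F).$$

**Case 2: $F$ contains the last round of some interval.** We have $b_k\le2\Gamma(F)$. For $k=1$ this holds because $\Gamma(F)\ge8$. For $k>1$ it follows from Lemma B.3(c) applied to $E_{k-1}$. By Lemma B.3(b),

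$$\rho(F)\le\delta(F)+(H+8)K\,\Gamma(F)\le\Big(1+\frac1L\Big)\delta(F)+3KH\sum_{I:\,I\cap F\ne\emptyset}Y(I).$$

An epoch of Case 2 that meets $I$ contains either the last round of $I$ or the round just before $I$. So each $I$ meets at most two such epochs. Since $L-1\ge4\ln T$, summing over epochs gives

$$\sum_t\rho_t\le\Big(1+\frac1{\ln T}\Big)\sum_t\delta_t+6KH(H+2)(48\kappa)^{p/2}\sum_{I\in\mathcal P}Z(I).$$

Finally, $|X|\le D^H$, so $H$ and $L$ are $O(\ln T)$. Hence $K=O(\ln^6T)$ and $\kappa=O(\ln^8T)$. The last coefficient is $O((\ln T)^{4p+8})$, as required. ∎

## Appendix C. Proof of Theorem 4.3

We combine bumps placed on a near-optimal set, as in Slivkins (2014), with a hidden time window, as in Garivier and Moulines (2011).

It suffices to treat one interval, of length $n$ and with function $g$. Once the environment on earlier intervals is fixed, the algorithm acts on the next one as a randomized algorithm. The environments can therefore be chosen in order.

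**Construction.** If $Z_g(n)>\sqrt n$, choose $r$ with

$$\min\{rn,\sqrt{nN_g(r)}\}>\max\{\sqrt n,\ Z_g(n)/2\}.$$

Then $N_g(r)\ge2$ and $r<1$. Let $U$ be a maximal $r$-separated subset of $\{\max g-g\le r\}$, so that $|U|\ge N_g(r)$. If instead $Z_g(n)=\sqrt n$, take $r=1/2$ and let $U$ consist of two points at distance 1. In both cases $|U|\ge2$ and

$$\zeta:=\min\{rn,\sqrt{n|U|}\}\ge Z_g(n)/2.$$

Let $\varepsilon=r/8$ and fix $u_0\in U$. For $u\in U\setminus\{u_0\}$, define

$$F^0(v)=\max\{\tfrac12-\tfrac14\mathrm{Dist}(v,U),\ \tfrac12+\varepsilon-\mathrm{Dist}(v,u_0)\},$$

$$F^u(v)=\max\{F^0(v),\ \tfrac12+2\varepsilon-\mathrm{Dist}(v,u)\}.$$

These functions are 1-Lipschitz, have unique maximizers, and take values in $[1/4,3/4]$. The balls $B_u$ of radius $3\varepsilon$ around the points of $U$ are disjoint. Moreover:

- $0\le F^u-F^0\le2\varepsilon$, and $F^u=F^0$ outside $B_u$.
- Under $F^0$, every arm outside $B_{u_0}$ has gap at least $\varepsilon$.
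- Under $F^u$, every arm outside $B_u$ has gap at least $\varepsilon$.

**Covering numbers.** Let $F$ be any of these functions. For $s<\varepsilon$, its $s$-optimal set is a single ball of radius $s$.

For $s\ge\varepsilon$, this set lies within distance $4s$ of $U$, because $F\le\max F-\frac14\mathrm{Dist}(\cdot,U)$. In the first case of the construction, $U\subseteq\{\max g-g\le8s\}$. The set is then covered by $N_g(8s)$ balls of radius $12s$, and hence by $16^pN_g(8s)$ balls of radius $s$. In the two-point case, $2\cdot4^p\le16^p$ balls suffice.

**Regret.** If the regret under the constant environment $F^0$ is at least $\zeta/400$, we are done. Suppose it is smaller.

Let $\tau=\lceil\zeta/r\rceil$. Since $1\le\zeta/r\le n$, we have $\tau\le\min\{n,2\zeta/r\}$. The interval contains $\lfloor n/\tau\rfloor\ge nr/(4\zeta)$ disjoint windows of length $\tau$. So there are at least $|U|n\varepsilon/\zeta$ pairs $(u,W)$ consisting of a point $u\ne u_0$ and a window $W$.

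Under $F^0$, the expected number of pulls outside $B_{u_0}$ is at most $\zeta/(400\varepsilon)$. For some pair, the expected number $k$ of pulls in $B_u$ during $W$ therefore satisfies

$$k\le\frac{\zeta^2}{400\varepsilon^2n|U|}\le\min\Big\{\frac1{400\varepsilon^2},\ 0.08\,\tau\Big\}.$$

Consider the environment equal to $F^u$ on $W$ and to $F^0$ elsewhere. It changes at most twice. Each pull in $B_u$ during $W$ contributes at most $(2\varepsilon)^2/(3/16)\le22\varepsilon^2$ to the Kullback–Leibler divergence, and other pulls contribute nothing. By the chain rule and Pinsker's inequality, the two interactions are within total variation distance $\sqrt{11/400}<0.17$.

In the new environment, the expected fraction of $W$ spent in $B_u$ is thus at most $1/4$. The regret is at least $3\varepsilon\tau/4\ge\zeta/400$. ∎

## Appendix D. Proof of Theorem 4.4

Write $\|x\|_t=\|x\|_{V_t^{-1}}$. Let $\chi=1$ for UCB and $\chi=\|\xi_t\|$ for TS. Then $|s_t(x)|\le\chi\|x\|_t$ and $\mathbb E\chi^2=\nu$.

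Let $\mathbb E_t$ condition on the history, on $\mathcal X_t$ and on the tuner's proposal. This fixes $\hat\theta_t$ and $V_t$, while the override coin and $\xi_t$ remain independent. Suppose that $\|\hat\theta_t-\theta^*\|_{V_t}\le\bar\alpha$. Let $x^\circ$ maximize $x^\top\hat\theta_t$ over $\mathcal X_t$, and let $\bar x_t$ be the arm chosen by (3) at rate $\bar\alpha$.

The event $s_t(x_{t,*})\ge\|x_{t,*}\|_t$ is certain for UCB and has probability at least $\Pr(N(0,1)\ge1)>1/7$ for TS. On this event,

$$x_{t,*}^\top\theta^*\le x_{t,*}^\top\hat\theta_t+\bar\alpha s_t(x_{t,*})\le\bar x_t^\top\hat\theta_t+\bar\alpha s_t(\bar x_t)\le x^{\circ\top}\hat\theta_t+\bar\alpha\chi\|\bar x_t\|_t.$$

The difference $x_{t,*}^\top\theta^*-x^{\circ\top}\hat\theta_t$ is fixed under the conditioning. Hence

$$x_{t,*}^\top\theta^*-x^{\circ\top}\hat\theta_t\le7\bar\alpha\,\mathbb E_t\big[\chi\|\bar x_t\|_t\big].\tag{14}$$

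Let $\alpha_1\in[0,\bar\alpha]$ be the rate actually used. By (3),

$$x^{\circ\top}\hat\theta_t+\alpha_1s_t(x^\circ)\le x_t^\top\hat\theta_t+\alpha_1s_t(x_t)\le x_t^\top\theta^*+\bar\alpha(1+\chi)\|x_t\|_t.\tag{15}$$

We have $\mathbb E_t[\alpha_1s_t(x^\circ)]\ge0$, because $\alpha_1$ is independent of $\xi_t$. The override gives $\gamma\,\mathbb E_t\|\bar x_t\|_t^2\le\mathbb E_t\|x_t\|_t^2$. Taking expectations in (15), adding (14) and applying Cauchy–Schwarz, we obtain

$$\mathbb E_t\big[(x_{t,*}-x_t)^\top\theta^*\big]\le9\bar\alpha\sqrt{\frac\nu\gamma\,\mathbb E_t\|x_t\|_t^2}.$$

Put $\bar V_t=I_d+\sum_{s<t}x_sx_s^\top$. For vectors in the unit ball, the elliptical potential lemma (Abbasi-Yadkori et al., 2011, Lemma 11) gives $\sum_t\|x_t\|_{\bar V_t^{-1}}^2\le2d\ln(1+T)$. Since $V_t\succeq\lambda_0\bar V_t$,

$$\sum_t\|x_t\|_t^2\le2d\ln(1+T)/\lambda_0.$$

Multiply the per-round bound by $k_\mu$, sum over $t$ and apply Cauchy–Schwarz once more. By (4), the rounds in which the confidence bound fails contribute at most 1 in expectation. This gives the stated bound. ∎
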